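\documentclass[10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\ind}[1]{\mathbb{I}(#1)}
\newcommand{\tX}{\theta_X}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pf}[1]{\medskip\noindent\textsc{Proof of #1}:}
\newcommand{\QED}{\hfill$\Box$}

\title{A Sharp Geometric Mean Bound for the Extremal Index\\ of Max-Stable Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

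\begin{document}
\maketitle

\begin{abstract}
The extremal index $\tX$ of a stationary max-stable random field on $\Z^d$ is at least the reciprocal of the expected number of exceedances of its tail field. That expectation is the arithmetic mean, under a Cauchy law, of a series built from the bivariate distributions (in general, the limit of the means of its Fej\'er sums). We prove that the arithmetic mean can be replaced by the geometric mean, and under a summability assumption we characterise equality. For a Brown--Resnick field with variogram $\sigma^2$ the bound reads
\[
\tX\ge \exp\Bigl(-\frac2\pi\int_0^{\pi/2}\ln\sum_{t\in\Z^d}e^{-\sigma^2(t)/(8\sin^2\phi)}\,d\phi\Bigr).
\]
We construct fields showing that the resulting criterion for $\tX>0$ fails if the logarithm is replaced by any non-decreasing function of smaller order. Further, convergence of $\sum_t\exp(-\sigma^2(t)/8-\sigma^a(t))$, $a>0$, forces $\tX>0$ for all Brown--Resnick fields if and only if $a<2/3$. As a by-product, the Pickands constant satisfies $\cH_\alpha\ge 1/(2\Gamma(1+1/\alpha))$ for all $\alpha\in(0,2]$, with equality at $\alpha=2$.
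\end{abstract}

\noindent\textbf{MSC:} Primary 60G70; secondary 60G15, 30H05.\\
\textbf{Keywords:} max-stable random fields, Brown--Resnick random fields, extremal index, Pickands constants, anti-clustering condition, Poisson--Jensen inequality.

\section{Introduction}
Let $X(t),t\in\Z^d$ be a stationary max-stable random field (rf) with unit Fr\'echet marginals, extremal index $\tX$, spectral tail rf $\Theta$ and tail rf $Y$. The definitions are recalled in Section 2. Among the formulas for $\tX$ obtained by Hashorva \cite{H} is $\tX=\E{1/\cB(Y)}$, where $\cB(Y)$ counts the points $t$ with $Y(t)>1$. Jensen's inequality turns it into
\begin{equation}\label{old}
\tX\ge \frac1{\E{\cB(Y)}}=\frac1{\sum_{t\in\Z^d}\pk{Y(t)>1}}.
\end{equation}
For a Brown--Resnick rf with variogram $\sigma^2$ this is the bound\footnote{In the arXiv version of \cite{H} the summand is printed as $\bar\Phi(\sigma^2(t)/2)$. We use the corrected value, see \cite[Eq.~(2.18)]{DHM}.} of \cite[Sec.~5.1]{H},
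\begin{equation}\label{oldBR}
\tX\ge\frac1{\sum_{t\in\Z^d}2\bar\Phi(\sigma(t)/2)},
\end{equation}
with $\bar\Phi$ the $N(0,1)$ survival function. Since $\tX$ can rarely be computed, \cite{H} points to the need for a tight positive lower bound.

The method behind \eqref{old} goes back to Berman's representation of the Pickands constant $\cH_\alpha$ \cite{Berman} and to Aldous' clumping heuristic \cite{Aldous}; a general version is in \cite{DHM}. In continuous time it gives
\begin{equation}\label{oldP}
\cH_\alpha\ge\frac{\Gamma(1/\alpha)}{4\Gamma(2/\alpha)},\qquad \alpha\in(0,2],
\end{equation}
see \cite[Thm 1.1]{DHPM}. This is still the bound quoted for general $\alpha$ in the recent account \cite[Sec.~5.4]{Survey}. Other positivity criteria for the Brown--Resnick model include the growth condition $\liminf_{t\to\infty}\sigma^2(t)/\ln t>8$ and the Bonferroni bound of \cite[Thms 2.2, 3.1]{DH}, see also \cite{KSH}. In the language of nonsingular Gaussian actions there is the dissipativity criterion of \cite[Thm B]{AIM}. Each of these is effective only when $\sum_te^{-\sigma^2(t)/8}<\infty$, and then \eqref{oldBR} is positive as well. We ask how much room there is beyond \eqref{old}.

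\medskip
\noindent\textbf{Question 1:} Do the bivariate distributions of $X$ yield a lower bound that always improves on \eqref{old} and is attained for every value of $\tX\in(0,1]$?

\medskip
\noindent\textbf{Question 2:} How far can the convergence of the series in \eqref{oldBR} be relaxed before $\tX=0$ becomes possible?

\medskip
Both answers involve the function and the Cauchy law
\begin{equation}\label{Lam}
\Lambda(y)=\sum_{t\in\Z^d}\E{\Theta(t)^{1/2+\ii y}},\qquad \omega(dy)=\frac{2\,dy}{\pi(1+4y^2)},\qquad y\in\R.
\end{equation}
Suppose for the moment that $\sum_t\mathbb{E}\{\Theta(t)^{1/2}\}<\infty$. Then $\Lambda\ge0$ and $\E{\cB(Y)}=\int\Lambda\,d\omega$, so \eqref{old} is the reciprocal of an arithmetic mean. We prove that
\begin{equation}\label{new}
\tX\ge\exp\Bigl(-\int\ln\Lambda\,d\omega\Bigr)
\end{equation}
and determine when equality holds. It does so for all max-autoregressive processes of order one. A version of \eqref{new} with Fej\'er sums holds for every stationary max-stable rf. The gain over \eqref{old} can be total: there are Brown--Resnick rf's for which \eqref{oldBR} gives $0$ while the new bound is arbitrarily close to $1$.

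Question 2 is answered by an integral test. Let $\psi\ge0$ be non-decreasing, with $\psi(r)/r$ non-increasing on $[1,\infty)$. Then the condition
\[
\sum_{t\in\Z^d}\exp\bigl(-\sigma^2(t)/8-\psi(\sigma(t))\bigr)<\infty
\]
implies $\tX>0$ for all Brown--Resnick rf's on $\Z^d$ if and only if
\[
\int_1^\infty\frac{\psi(r)^{3/2}}{r^2}\,dr<\infty .
\]
The bound \eqref{oldBR} covers $\psi(r)=\ln(1+r)$, whereas the true borderline among powers is $r^{2/3}$.

The proof of \eqref{new} is short. One regards a normalised cluster $(c_k)$ as the Dirichlet series $\sum_kc_k^z$. The Poisson--Jensen inequality bounds its largest coefficient from below by its values on the line $\Re z=1/2$, and on that line the mean square of the series depends only on pairs of sites. This is the mechanism of the Szeg\H{o}--Kolmogorov prediction formula and of Landau's inequality for the Mahler measure. Logarithmic formulas for $\tX$ are classical when $\ln\Theta$ is a random walk \cite{Siegmund}, where they come from the Wiener--Hopf factorisation. We know of no earlier bound of this kind without independent increments.

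The paper is organised as follows. Section 2 fixes notation and gives two lemmas. Section 3 states the general bound and its equality cases. Section 4 treats the Brown--Resnick model and the optimality of the positivity criterion. Section 5 contains examples, among them the construction behind the optimality results and the application to Pickands constants. Proofs are collected in Section 6, and one auxiliary lemma is left to the Appendix.

\section{Preliminaries}
\subsection{Spectral and tail fields}
We take the following facts from \cite[Secs 1--4]{H}. The rf $X$ has a de Haan representation $X(t)=\max_{i\ge1}\Gamma_i^{-1}Z_i(t)$. Here the $\Gamma_i$ are the points of a unit rate Poisson process on $(0,\infty)$, and the $Z_i$ are independent copies of a non-negative spectral rf $Z$ with $\E{Z(t)}=1$, independent of the $\Gamma_i$. The law of $\Theta$ is defined by $\E{F(\Theta)}=\E{Z(0)F(Z/Z(0))}$, so $\Theta(0)=1$. Further, $Y=R\Theta$ with $R$ a unit Pareto random variable independent of $\Theta$.

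Write $B^hf=f(\cdot-h)$. By stationarity, for $h\in\Z^d$ and every measurable $F:[0,\infty)^{\Z^d}\to[0,\infty]$ with $F(cf)=F(f)$ for all $c>0$,
\begin{align}
\E{Z(h)F(Z)}&=\E{F(B^h\Theta)},\label{shiftZ}\\
\E{\Theta(h)F(\Theta)}&=\E{F(B^h\Theta)\ind{\Theta(-h)>0}}.\label{shiftT}
\end{align}
Both identities extend by linearity to complex $F$, provided that the expectations converge absolutely.

Put $\cS(f)=\sum_tf(t)$. Let $M(f)=\max_tf(t)/\cS(f)$ if $0<\cS(f)<\infty$, and $M(f)=0$ otherwise. With $A_n=\{1,\dots,n\}^d$ we have \cite[Sec.~1, Lem 3.5, Thm 3.6]{H}
\begin{equation}\label{theta}
\tX=\lim_{n\to\infty}n^{-d}\,\E{\max_{t\in A_n}Z(t)}=\E{M(\Theta)}.
\end{equation}
In particular $\tX=0$ if and only if $\cS(\Theta)=\infty$ almost surely. The anti-clustering condition is equivalent to $\cS(\Theta)<\infty$ almost surely \cite[Lem 4.1]{H}.

\subsection{The line $\Re z=1/2$}
With the convention $0^z=0$ define
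\[
\rho_t(y)=\E{\Theta(t)^{1/2+\ii y}},\qquad
\Lambda_n(y)=\sum_{t\in\Z^d}b_n(t)\rho_t(y),\qquad b_n(t)=\prod_{j=1}^d\Bigl(1-\frac{|t_j|}n\Bigr)_+ .
\]
The function $\rho_t$ depends only on the law of $(X(0),X(t))$, and $\rho_0=1$. The $\Lambda_n$ are the Fej\'er sums of the series $\Lambda=\sum_t\rho_t$ in \eqref{Lam}.

\begin{lem}\label{lemA}
For all $t\in\Z^d$, $n\ge1$ and $y\in\R$
\begin{gather}
\int\rho_t\,d\omega=\pk{Y(t)>1},\label{mean}\\
\Lambda_n(y)=n^{-d}\,\mathbb{E}\Bigl\{\Bigl|\sum_{t\in A_n}Z(t)^{1/2+\ii y}\Bigr|^2\Bigr\}\ge0.\label{square}
\end{gather}
\end{lem}

Identity \eqref{mean} is familiar from option pricing \cite{Lewis}. In the log-normal case it is Craig's formula for $\bar\Phi$ \cite{Craig}.

The measure $\omega$ is the harmonic measure of the half-plane $\Re z>1/2$ seen from $z=1$. Hence, if $g\not\equiv0$ is bounded and continuous on $\Re z\ge1/2$ and analytic in the interior, then the Poisson--Jensen inequality states that
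\begin{equation}\label{PJ}
\ln|g(1)|\le\int\ln|g(1/2+\ii y)|\,\omega(dy).
\end{equation}
Equality holds exactly when $g$ is \emph{outer}. An outer function is determined by its boundary modulus up to a constant factor of modulus one, and $g$ is outer whenever $1/g$ is bounded as well. See \cite[Ch.~II]{Garnett} for these facts.

\begin{lem}\label{lemB}
Let $c_1\ge c_2\ge\dots\ge0$ satisfy $\sum_kc_k=1$ and $\sum_k\sqrt{c_k}<\infty$. Then
\begin{equation}\label{key}
\ln\frac1{c_1}\le\int\ln\Bigl|\sum_kc_k^{1/2+\ii y}\Bigr|^2\omega(dy),
\end{equation}
with equality if and only if $g(z)=\sum_k(c_k/c_1)^z$ is outer on $\Re z>1/2$.
\end{lem}

\section{The geometric mean bound}
Part $i)$ of the main result needs no assumption beyond stationarity. Its terms take values in $[0,\infty]$.

\begin{theo}\label{thMain}
Let $X(t),t\in\Z^d$ be a stationary max-stable rf with unit Fr\'echet marginals.

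\noindent i) We have
\begin{equation}\label{chain}
\ln\frac1{\tX}\le\E{\ln\frac1{M(\Theta)}}\le\liminf_{n\to\infty}\int\ln\Lambda_n\,d\omega\le\ln\E{\cB(Y)}.
\end{equation}
ii) Suppose that
\begin{equation}\label{L}
\int\ln\Bigl(\sum_{t\in\Z^d}|\rho_t(y)|\Bigr)\,\omega(dy)<\infty.
\end{equation}
Then $\Lambda$ is defined and positive almost everywhere, $\ln\Lambda$ is $\omega$-integrable, the anti-clustering condition holds, and
\begin{equation}\label{main}
\tX\ge\exp\Bigl(-\int\ln\Lambda\,d\omega\Bigr)\ge\frac1{\E{\cB(Y)}}.
\end{equation}
\end{theo}

Next we identify the fields for which nothing is lost.

\begin{theo}\label{thEq}
Let $X$ be as in Theorem \ref{thMain}, and suppose that $\sum_t\mathbb{E}\{\Theta(t)^{1/2}\}<\infty$. Let $c_1\ge c_2\ge\dots$ be the decreasing rearrangement of $\Theta/\cS(\Theta)$. Then $\tX=\exp(-\int\ln\Lambda\,d\omega)$ if and only if the sequence $(c_k)$ is almost surely non-random and $\sum_k(c_k/c_1)^z$ is outer on $\Re z>1/2$.
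\end{theo}

\begin{remark}
$i)$ Under the assumption of Theorem \ref{thEq}, the second inequality in \eqref{main} is strict unless $\Lambda$ is constant.

\noindent $ii)$ If $\Theta(t_1,t_2)=\Theta_1(t_1)\Theta_2(t_2)$ with independent factors, then the extremal indices multiply \cite[Rem 3.7]{H}. So do the functions $\Lambda$, when the series converge absolutely, and hence so do the geometric mean bounds. The bound \eqref{old} is not multiplicative, see Section \ref{secMM}.
\end{remark}

\section{Positivity in the Brown--Resnick model}
Let $W(t),t\in\Z^d$ be a centered Gaussian rf with stationary increments, $W(0)=0$ and variogram $\sigma^2(t)=\mathrm{Var}(W(t))$. The associated Brown--Resnick rf $X$ is stationary \cite{KSH}, and we may take $Z(t)=\Theta(t)=e^{W(t)-\sigma^2(t)/2}$. From $\E{\Theta(t)^z}=e^{z(z-1)\sigma^2(t)/2}$ we get
\begin{equation}\label{LamBR}
\rho_t(y)=e^{-(1+4y^2)\sigma^2(t)/8},\qquad \Lambda(y)=\sum_{t\in\Z^d}e^{-(1+4y^2)\sigma^2(t)/8}\in[1,\infty].
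\end{equation}
The substitution $2y=\cot\phi$ turns $\omega$ into the uniform law on $(0,\pi)$, and Craig's formula becomes
\begin{equation}\label{craig}
\int e^{-(1+4y^2)v/8}\,\omega(dy)=2\bar\Phi(\sqrt v/2),\qquad v\ge0.
\end{equation}
Thus the denominator in \eqref{oldBR} equals $\int\Lambda\,d\omega$. All $\rho_t$ are positive, so \eqref{L} says that $\int\ln\Lambda\,d\omega<\infty$. Theorem \ref{thMain} therefore takes the following form.

\begin{korr}\label{corBR}
Every Brown--Resnick rf on $\Z^d$ satisfies
\begin{equation}\label{newBR}
\tX\ge\exp\Bigl(-\int\ln\Lambda\,d\omega\Bigr)=\exp\Bigl(-\frac2\pi\int_0^{\pi/2}\ln\sum_{t\in\Z^d}e^{-\sigma^2(t)/(8\sin^2\phi)}\,d\phi\Bigr).
\end{equation}
If the integral is finite, then the anti-clustering condition holds.
\end{korr}

In passing from \eqref{oldBR} to \eqref{newBR}, integrability of $\Lambda$ has been relaxed to that of $\ln\Lambda$. No further relaxation of this type is possible.

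\begin{theo}\label{thLog}
Let $F:[1,\infty)\to[0,\infty)$ be non-decreasing with $F(x)=o(\ln x)$ as $x\to\infty$. For every $d\ge1$ there is a Brown--Resnick rf on $\Z^d$ such that $\Lambda(y)<\infty$ for all $y\ne0$ and
\[
\int F(\Lambda)\,d\omega<\infty,\qquad\text{but}\qquad\tX=0.
\]
\end{theo}

We now answer Question 2. For a non-decreasing function $\psi:[0,\infty)\to[0,\infty)$ put
\[
K_\psi=\sum_{t\in\Z^d}e^{-\sigma^2(t)/8-\psi(\sigma(t))},\qquad I_\psi=\int_1^\infty\frac{\psi(r)^{3/2}}{r^2}\,dr.
\]

\begin{theo}\label{thTest}
Let $d\ge1$ and let $\psi$ be as above.

\noindent i) If $I_\psi<\infty$, then every Brown--Resnick rf on $\Z^d$ with $K_\psi<\infty$ satisfies the anti-clustering condition, and
\[
\tX\ge K_\psi^{-1}\exp\bigl(-\psi(1)-5I_\psi\bigr)>0.
\]
ii) If $I_\psi=\infty$ and $\psi(r)/r$ is non-increasing on $[1,\infty)$, then there is a Brown--Resnick rf on $\Z^d$ with $K_\psi<\infty$ and $\tX=0$.
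\end{theo}

\begin{remark}
$i)$ For $\psi(r)=r^a$ with $a>0$, the condition $K_\psi<\infty$ forces $\tX>0$ exactly when $a<2/3$. The counterexample for $a=2/3$ serves for all larger $a$ too.

\noindent $ii)$ Theorems \ref{thLog} and \ref{thTest} describe the limits of criteria that, like \eqref{oldBR}, use the values of $\sigma$ but not the places where they are taken. We do not claim that $\int\ln\Lambda\,d\omega<\infty$ is necessary for $\tX>0$ for every individual variogram. It is necessary within the family of Lemma \ref{lemC} below.
\end{remark}

\section{Examples}
\subsection{Moving maxima and random walks}\label{secMM}
Let $c_t\ge0$, $t\in\Z^d$ satisfy $\sum_tc_t=1$ and $\sum_t\sqrt{c_t}<\infty$. The moving maximum with this kernel has $\Theta(t)=c_{t+S}/c_S$, where $\pk{S=s}=c_s$, and $\tX=\max_tc_t$, see \cite[Sec.~5.2]{H}. Here $\Lambda(y)=|\sum_tc_t^{1/2+\ii y}|^2$.

Fix $a\in(0,1)$. Take $c_t=(1-a)^da^{t_1+\dots+t_d}$ if all $t_j\ge0$, and $c_t=0$ otherwise. For $d=1$ this is the max-autoregressive process of order one. The Dirichlet series in Theorem \ref{thEq} is $(1-a^z)^{-d}$, which is bounded and has a bounded reciprocal. Hence
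\[
\exp\Bigl(-\int\ln\Lambda\,d\omega\Bigr)=\tX=(1-a)^d .
\]
Together with the independent case, this shows that \eqref{main} is attained in every dimension and for every value of $\tX\in(0,1]$. For $d=1$ we have $\int\Lambda\,d\omega=\sum_{j,k}\min(c_j,c_k)=(1+a)/(1-a)$. For general $d$ the function $\Lambda$ is the $d$th power of the one-dimensional one. So by Jensen's inequality, \eqref{old} falls short of $\tX$ by a factor of at least $(1+a)^d$.

For an example without equality, let $d=1$ and $\sigma^2(t)=v|t|$ with $v>0$. The classical formula $\tX=\exp(-2\sum_{k\ge1}k^{-1}\bar\Phi(\sigma(k)/2))$, see \cite{Siegmund}, and \eqref{craig} give $\tX=\exp\int\ln(1-\rho_1)\,d\omega$. Since $\Lambda=(1+\rho_1)/(1-\rho_1)$, the bound \eqref{newBR} lies between $\tX/2$ and $\tX$.

\subsection{Brown--Resnick fields generated by a sequence}
The counterexamples of Section 4 come from the next lemma. Its variograms are sums of periodic variograms with growing periods, a device used in \cite{KS} to separate ergodicity from mixing. Here the periods are chosen so that $\Z$ imitates an infinite product of copies of $\Z$.

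\begin{lem}\label{lemC}
Let $d\ge1$ and let $v_k\ge1$, $k\ge1$ be real numbers. There is a Brown--Resnick rf on $\Z^d$ such that, for all $y\in\R$ and with $\beta=(1+4y^2)/8$,
\begin{equation}\label{two}
\sum_{k\ge1}e^{-\beta(v_k+2)}\le\ln\Lambda(y)\le10\sum_{k\ge1}e^{-\beta v_k}.
\end{equation}
For this rf the following are equivalent:
\[
\text{a) } \sum_{k\ge1}v_k^{-1/2}e^{-v_k/8}<\infty;\qquad
\text{b) } \int\ln\Lambda\,d\omega<\infty;\qquad
\text{c) } \tX>0.
\]
\end{lem}

As a first application take $v_k=8\ln l+6\ln\ln l$ with $l=k+k_0$ and $k_0\ge2$, so that $e^{-v_k/8}=l^{-1}(\ln l)^{-3/4}$. By \eqref{two} and \eqref{craig}, for an absolute constant $C$,
\[
\int\ln\Lambda\,d\omega\le20\sum_k\bar\Phi(\sqrt{v_k}/2)\le C\sum_{l>k_0}l^{-1}(\ln l)^{-5/4}\to0,\qquad k_0\to\infty.
\]
So the bound \eqref{newBR} is as close to $1$ as we please. On the other hand, fix $k_0$ and keep only the terms with $v_k\le y^{-2}$ on the left of \eqref{two}. Since $v_k\le14\ln l$, this gives $\ln\Lambda(y)\ge c|y|^{-1/2}$ for some $c>0$ and all small $y\neq0$. Hence $\E{\cB(Y)}=\int\Lambda\,d\omega=\infty$, and \eqref{oldBR} gives only $\tX\ge0$.

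\subsection{Pickands constants}
Let $W(t),t\in\R^d$ be a centered Gaussian rf with continuous paths, stationary increments and $W(0)=0$. Its Pickands constant is
\[
\cH_W=\lim_{T\to\infty}T^{-d}\,\mathbb{E}\Bigl\{\sup_{t\in[0,T]^d}e^{W(t)-\sigma^2(t)/2}\Bigr\}.
\]
The classical constant $\cH_\alpha$ corresponds to $d=1$ and $\sigma^2(t)=2|t|^\alpha$.

\begin{korr}\label{corP}
Suppose that $\sigma(t)>0$ for $t\ne0$, and that $\sigma^2(ct)=c^\alpha\sigma^2(t)$ for some $\alpha\in(0,2]$ and all $c>0$, $t\in\R^d$. Then
\begin{equation}\label{pick}
\cH_W\ge\Bigl(\int_{\R^d}e^{-\sigma^2(t)/2}\,dt\Bigr)^{-1}.
\end{equation}
In particular
\begin{equation}\label{pick1}
\cH_\alpha\ge\frac1{2\Gamma(1+1/\alpha)},\qquad\alpha\in(0,2].
\end{equation}
\end{korr}

\begin{remark}
$i)$ For $\sigma^2(t)=\|t\|_2^2$ both sides of \eqref{pick} equal $(2\pi)^{-d/2}$. In particular \eqref{pick1} gives the exact value $\cH_2=1/\sqrt\pi$.

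\noindent $ii)$ The ratio of \eqref{pick1} to \eqref{oldP} is $\Gamma(1+2/\alpha)/\Gamma(1+1/\alpha)^2$. It equals $4/\pi$, $2$ and $6$ at $\alpha=2$, $1$ and $1/2$, and it increases as $\alpha$ decreases.

\noindent $iii)$ For sufficiently small $\alpha$, Harper's bound $\cH_\alpha\ge1.1527^{1/\alpha}/\Gamma(1/\alpha)$ \cite{Harper} is stronger than \eqref{pick1}. The exponential rate in that regime is given in \cite[Thm 5.6]{Survey}.
\end{remark}

\section{Proofs}

\pf{Lemma \ref{lemA}}
The characteristic function of $\omega$ is $e^{-|x|/2}$. Hence for $u>0$
\[
\int u^{1/2+\ii y}\,\omega(dy)=\sqrt u\,e^{-|\ln u|/2}=\min(u,1),
\]
and the two ends also agree for $u=0$. Since $\pk{Y(t)>1}=\E{\min(\Theta(t),1)}$, Fubini's theorem gives \eqref{mean}.

Let $z=1/2+\ii y$, so that $\bar z=1-z$. Then $Z(t)^z\,\overline{Z(s)^z}=Z(s)F(Z)$ with $F(f)=(f(t)/f(s))^z\ind{f(s)>0}$. This product is integrable by the Cauchy--Schwarz inequality, and by \eqref{shiftZ} its expectation is $\rho_{t-s}(y)$. There are $n^db_n(h)$ pairs $(s,t)\in A_n^2$ with $t-s=h$, so \eqref{square} follows.
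\QED

\pf{Lemma \ref{lemB}}
For $\Re z\ge1/2$ we have $|(c_k/c_1)^z|\le\sqrt{c_k/c_1}$. Thus $g$ is bounded and continuous on this half-plane and analytic in its interior. Moreover
\[
g(1)=\frac1{c_1},\qquad|g(1/2+\ii y)|^2=\frac1{c_1}\Bigl|\sum_kc_k^{1/2+\ii y}\Bigr|^2 .
\]
Multiplying \eqref{PJ} by $2$ gives
\[
2\ln\frac1{c_1}\le\ln\frac1{c_1}+\int\ln\Bigl|\sum_kc_k^{1/2+\ii y}\Bigr|^2\omega(dy),
\]
which is \eqref{key}. Equality holds in \eqref{key} exactly when it holds in \eqref{PJ}.
\QED

\pf{Theorem \ref{thMain}}
$i)$ The first inequality follows from \eqref{theta} and Jensen's inequality. For the last one, Jensen's inequality and \eqref{mean} give
\begin{equation}\label{am}
\exp\int\ln\Lambda_n\,d\omega\le\int\Lambda_n\,d\omega=\sum_tb_n(t)\pk{Y(t)>1}\le\E{\cB(Y)}.
\end{equation}

We turn to the middle inequality. Let $U_n$ be uniform on $A_n$ and independent of $\Theta$, and define
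\[
p_t=\frac{\Theta(t-U_n)}{\sum_{s\in A_n}\Theta(s-U_n)},\quad t\in A_n,\qquad M_n=\max_{t\in A_n}p_t .
\]
The denominator is at least $\Theta(0)=1$. Put $S_n=\sum_{s\in A_n}Z(s)$. Averaging \eqref{shiftZ} over $h\in A_n$ shows that for every measurable $G\ge0$
\[
\E{G(p)}=n^{-d}\,\E{S_n\,G\bigl((Z(t)/S_n)_{t\in A_n}\bigr)\ind{S_n>0}}.
\]
By \eqref{theta} and \eqref{square} we obtain in particular
\begin{equation}\label{moments}
\E{M_n}=n^{-d}\,\E{\max_{t\in A_n}Z(t)}\to\tX,\qquad
\mathbb{E}\Bigl\{\Bigl|\sum_{t\in A_n}p_t^{1/2+\ii y}\Bigr|^2\Bigr\}=\Lambda_n(y).
\end{equation}
Apply Lemma \ref{lemB} to the decreasing rearrangement of $p$ and take expectations. The integrand is at most $d\ln n$, so Fubini's theorem applies, and Jensen's inequality yields
\begin{equation}\label{finite}
0\le\E{\ln\frac1{M_n}}\le\int\mathbb{E}\Bigl\{\ln\Bigl|\sum_{t\in A_n}p_t^{1/2+\ii y}\Bigr|^2\Bigr\}\,\omega(dy)\le\int\ln\Lambda_n\,d\omega .
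\end{equation}

It remains to let $n\to\infty$. Note that $M_n$ is the ratio of the maximum to the sum of $\Theta$ over the box $A_n-U_n$, and this box contains any given finite set with probability tending to one. Hence $M_n\ind{\cS(\Theta)<\infty}\to M(\Theta)$ in probability, and in $L^1$ by boundedness. By \eqref{moments} and \eqref{theta} it follows that
\[
\E{M_n\ind{\cS(\Theta)=\infty}}\to\tX-\E{M(\Theta)}=0 .
\]
So $M_n\to M(\Theta)$ in probability. Fatou's lemma for the non-negative variables $\ln(1/M_n)$ and \eqref{finite} prove the middle inequality.

$ii)$ Put $\Lambda^*=\sum_t|\rho_t|\ge1$. By \eqref{L} it is finite almost everywhere. Where it is finite, $0\le\Lambda_n\le\Lambda^*$ and $\Lambda_n\to\Lambda$. As $\ln\Lambda^*$ is integrable, \eqref{finite} and the reverse Fatou lemma give
\[
0\le\limsup_{n\to\infty}\int\ln\Lambda_n\,d\omega\le\int\ln\Lambda\,d\omega\le\int\ln\Lambda^*d\omega<\infty .
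\]
Thus $\ln\Lambda$ is integrable, and \eqref{chain} yields the first inequality in \eqref{main}. It also yields $M(\Theta)>0$ almost surely, that is $\cS(\Theta)<\infty$ almost surely. Finally, $\int\Lambda\,d\omega\le\E{\cB(Y)}$ by Fatou's lemma and \eqref{am}, so Jensen's inequality gives the second inequality in \eqref{main}.
\QED

\pf{Theorem \ref{thEq}}
Since $|\rho_t|\le\rho_t(0)$, the assumption implies \eqref{L}. It also implies $\sum_k\sqrt{c_k}<\infty$ almost surely. Put $D(z)=\sum_kc_k^z$. We first show that
\begin{equation}\label{ED}
\E{|D(1/2+\ii y)|^2}=\Lambda(y).
\end{equation}
Let $z=1/2+\ii y$. For $s\in\Z^d$ define
\[
F_s(f)=\frac{f(0)}{\cS(f)}\sum_t\Bigl(\frac{f(t)}{f(s)}\Bigr)^z
\]
if $f(s)>0$ and $\sum_t\sqrt{f(t)}<\infty$, and $F_s(f)=0$ otherwise. Then \eqref{shiftT} reads
\[
\mathbb{E}\Bigl\{\frac{\overline{\Theta(s)^z}}{\cS(\Theta)}\sum_t\Theta(t)^z\Bigr\}=\mathbb{E}\Bigl\{\frac{\Theta(-s)}{\cS(\Theta)}\sum_t\Theta(t)^z\Bigr\}.
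\]
Summation over $s$ gives \eqref{ED}. The case $y=0$, in which all terms are non-negative and the total is finite, justifies the interchanges for general $y$.

Now $c_1=M(\Theta)$. By \eqref{theta}, Lemma \ref{lemB} and \eqref{ED},
\[
\ln\frac1{\tX}\le\E{\ln\frac1{c_1}}\le\int\E{\ln|D(1/2+\ii y)|^2}\,\omega(dy)\le\int\ln\Lambda\,d\omega<\infty .
\]
If $(c_k)$ is non-random and $g(z)=D(z)/c_1^z$ is outer, then all three inequalities are equalities.

Conversely, suppose that all three are equalities. The first gives $c_1=\tX$ almost surely, by strict concavity of the logarithm. The second shows that $g$ is outer almost surely. The third, with Fubini's theorem, shows that almost surely $|g(1/2+\ii y)|^2=\Lambda(y)/\tX$ for almost all $y$. Thus $g$ is an outer function with non-random boundary modulus and $g(1)>0$, so it is non-random. But $g$ is the Laplace transform of the counting measure of the points $\ln(c_1/c_k)$, $c_k>0$. By uniqueness of Laplace transforms, $(c_k)$ is non-random.
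\QED

\pf{Lemma \ref{lemC}}
We first take $d=1$.

\emph{Construction.} Put $w_k=v_k+1$ and choose odd integers $m_k\ge2^{k+1}w_{k+1}$, $k\ge1$. Let $q_0=1$ and $q_k=m_kq_{k-1}$, and define
\[
u_k(t)=\frac{\mathrm{dist}(t,q_k\Z)}{q_{k-1}},\qquad\sigma^2(t)=\sum_{k\ge1}w_ku_k(t),\qquad t\in\Z.
\]
The series converges, because $w_ku_k(t)\le|t|w_k/m_{k-1}\le2^{-k}|t|$ for $k\ge2$.

To see that $\sigma^2$ is a variogram, let $\xi_{k,j}$, $k\ge1$, $j\in\Z/q_k\Z$ be independent $N(0,1/2)$ random variables, and put
\[
G_k(t)=\sum_{j=t+1}^{t+(q_k-1)/2}\xi_{k,j},\qquad W_k(t)=\sqrt{w_k/q_{k-1}}\,\bigl(G_k(t)-G_k(0)\bigr).
\]
The process $G_k$ is stationary. The index sets of $G_k(t)$ and $G_k(0)$ are arcs of the cycle $\Z/q_k\Z$ whose symmetric difference has $2\,\mathrm{dist}(t,q_k\Z)$ elements. Hence $\mathrm{Var}(W_k(t))=w_ku_k(t)$. The $W_k$ are independent, so $W=\sum_kW_k$ has stationary increments and variogram $\sigma^2$. Let $X$ be the associated Brown--Resnick process.

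At the point $q_{k-1}$ we have $u_j(q_{k-1})=0$ for $j<k$, $u_k(q_{k-1})=1$, and $u_j(q_{k-1})\le1/m_{j-1}$ for $j>k$. Therefore
\begin{equation}\label{eps}
\sigma^2(q_{k-1})=w_k+\varepsilon_k,\qquad\varepsilon_k=\sum_{j>k}w_ju_j(q_{k-1})\le2^{-k}.
\end{equation}

\emph{Proof of \eqref{two}.} Every integer has a unique finite expansion $t=\sum_{k\ge1}n_kq_{k-1}$ with integers $|n_k|\le(m_k-1)/2$. We claim that
\begin{equation}\label{digits}
\sum_kv_k|n_k|\le\sigma^2(t)\le\sum_k(v_k+2)|n_k| .
\end{equation}
The upper bound follows from \eqref{eps}, because each $u_k$, and hence $\sigma^2$, is even and subadditive. For the lower bound let $s_k=\sum_{j\le k}n_jq_{j-1}$. Then $|s_k|\le(q_k-1)/2$ and $t-s_k\in q_k\Z$, so $u_k(t)=|s_k|/q_{k-1}$. Since $n_kq_{k-1}=s_k-s_{k-1}$, we get $|n_1|=u_1(t)$ and $|n_k|\le u_k(t)+u_{k-1}(t)/m_{k-1}$ for $k\ge2$. Consequently
\[
\sum_kv_k|n_k|\le\sum_k\Bigl(v_k+\frac{v_{k+1}}{m_k}\Bigr)u_k(t)\le\sigma^2(t).
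\]
Now $\Lambda(y)=\sum_te^{-\beta\sigma^2(t)}$. Using \eqref{digits}, with digits in $\{-1,0,1\}$ for the lower bound and arbitrary integer digits for the upper bound, we find
\[
\prod_k\bigl(1+2e^{-\beta(v_k+2)}\bigr)\le\Lambda(y)\le\prod_k\frac{1+e^{-\beta v_k}}{1-e^{-\beta v_k}} .
\]
For $0\le x\le e^{-1/8}$ we have $\ln(1+2x)\ge x$ and $\ln\frac{1+x}{1-x}\le\frac{2x}{1-x^2}\le10x$. As $\beta v_k\ge1/8$, this proves \eqref{two}.

\emph{The equivalences.} For $v\ge1$, both $\bar\Phi(\sqrt v/2)$ and $\bar\Phi(\sqrt{v+1}/2)$ lie within constant factors of $v^{-1/2}e^{-v/8}$. So a) implies b) by \eqref{two} and \eqref{craig}, and b) implies c) by Corollary \ref{corBR}.

Suppose that a) fails. Since $W_j(q_{k-1})=0$ for $j<k$, \eqref{eps} gives
\[
\ln\Theta(q_{k-1})=\Bigl(W_k(q_{k-1})-\frac{w_k}2\Bigr)+\eta_k-\frac{\varepsilon_k}2,\qquad\eta_k=\sum_{j>k}W_j(q_{k-1}).
\]
We have $\sum_k\E{\eta_k^2}=\sum_k\varepsilon_k<\infty$, so $\eta_k\to0$ almost surely. The events $\{W_k(q_{k-1})>w_k/2\}$ are independent, and their probabilities $\bar\Phi(\sqrt{w_k}/2)$ have a divergent sum. By the Borel--Cantelli lemma $\limsup_k\Theta(q_{k-1})\ge1$ almost surely. Hence $\cS(\Theta)=\infty$ almost surely, and $\tX=0$.

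\emph{The case $d>1$.} Apply the construction to $v_d,v_{d+1},\dots$ in the last coordinate, and add independent two-sided Gaussian random walks with variograms $v_j|t_j|$ in the coordinates $j<d$. This multiplies $\Lambda$ by $\prod_{j<d}(1+e^{-\beta v_j})/(1-e^{-\beta v_j})$, so \eqref{two} persists. The proof of the equivalences is unchanged, with the points $q_{k-1}$ placed on the last axis.
\QED

\pf{Theorem \ref{thLog}}
Apply Lemma \ref{lemMaj} to $x\mapsto F(e^{10x})$. We obtain a constant $C$ and a function $G$ with the properties listed there such that $F(e^{10x})\le C+G(x)$ for $x\ge0$. Since $G(x)\le x$ and $G(x)=o(x)$, dominated convergence gives
\[
J(r)=\frac1r\int_\R G\bigl(re^{-u^2/2}\bigr)\,du\to0,\qquad r\to\infty.
\]
Choose integers $1\le r_1<r_2<\dots$ with $\sum_jJ(r_j)<\infty$. Let $(v_k)$ consist of the values $r_j^2$, each repeated $\lfloor r_je^{r_j^2/8}\rfloor$ times, and let $X$ be the rf of Lemma \ref{lemC}.

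Each $j$ contributes at least $1/2$ to the series $\sum_kv_k^{-1/2}e^{-v_k/8}$, so $\tX=0$. By \eqref{two},
\[
\ln\Lambda(y)\le10\sum_jr_je^{-r_j^2y^2/2},
\]
which is finite for $y\ne0$. The function $G$ is countably subadditive and the density of $\omega$ is less than one. Hence
\[
\int F(\Lambda)\,d\omega\le C+\sum_j\int_\R G\bigl(r_je^{-r_j^2y^2/2}\bigr)\,dy=C+\sum_jJ(r_j)<\infty,
\]
as required.
\QED

\pf{Theorem \ref{thTest}}
$i)$ By \eqref{LamBR} and the monotonicity of $\psi$,
\[
\ln\frac{\Lambda(y)}{K_\psi}\le\sup_{r\ge0}\Bigl(\psi(r)-\frac{r^2y^2}2\Bigr)\le\psi(1)+\sum_{j\ge0}\Bigl(\psi(2^{j+1})-\frac{4^jy^2}2\Bigr)_+ .
\]
The density of $\omega$ is at most $2/\pi$, and $\int_\R(a-by^2)_+\,dy=\frac43a^{3/2}b^{-1/2}$. Moreover
\[
2^{-j}\psi(2^{j+1})^{3/2}\le4\int_{2^{j+1}}^{2^{j+2}}\frac{\psi(r)^{3/2}}{r^2}\,dr .
\]
Together these give
\[
\int\ln\Lambda\,d\omega\le\ln K_\psi+\psi(1)+\frac{32\sqrt2}{3\pi}I_\psi .
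\]
Since $32\sqrt2/(3\pi)<5$, the claim follows from Corollary \ref{corBR}.

$ii)$ The assumptions force $\psi(1)>0$. Put $\kappa=\min(1/84,1/\psi(1))$ and define
\[
a_{-1}=0,\qquad a_j=\kappa\psi(2^j),\qquad\lambda_j=a_j-a_{j-1},\qquad r_j^2=\frac{4^j}{a_j},\qquad j\ge0.
\]
For $j\ge0$ we have $0<a_j\le a_{j+1}\le2a_j$. Hence $a_j\le2^j$ and $r_j^2\ge2^j$. From $I_\psi=\infty$ we get $\sum_j2^{-j}a_j^{3/2}=\infty$. Let $(v_k)$ consist of the values $r_j^2$, each repeated $\lfloor\lambda_je^{r_j^2/8}\rfloor$ times.

We check that condition a) of Lemma \ref{lemC} fails. We have
\[
\sum_kv_k^{-1/2}e^{-v_k/8}\ge\sum_j\frac{\lambda_j}{r_j}-\sum_je^{-r_j^2/8},
\]
and the last series converges. Further, $\lambda_j/r_j=2^{-j}a_j^{1/2}(a_j-a_{j-1})\ge\frac23\,2^{-j}(a_j^{3/2}-a_{j-1}^{3/2})$. Summation by parts gives
\[
\sum_{j=0}^n\frac{\lambda_j}{r_j}\ge\frac13\sum_{j=0}^n2^{-j}a_j^{3/2}\to\infty .
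\]
So $(v_k)$ is an infinite sequence, and the rf $X$ of Lemma \ref{lemC} has $\tX=0$.

It remains to show that $K_\psi<\infty$. For $n\ge0$ define $y_n>0$ by $y_n^2/2=a_n/4^n$. If $j=n+i$ with $i\ge1$, then $\lambda_j\le a_j\le2^ia_n$ and $r_j^2y_n^2/2=4^ia_n/a_j\ge2^i$. Also $\sum_{j\le n}\lambda_j=a_n$. By \eqref{two},
\[
\ln\Lambda(y_n)\le10\sum_{j\ge0}\lambda_je^{-r_j^2y_n^2/2}\le10a_n\Bigl(1+\sum_{i\ge1}2^ie^{-2^i}\Bigr)\le20a_n .
\]
Given $r\ge1$, choose $n$ with $r\le2^n<2r$. Then $a_n\le2\kappa\psi(r)$, and therefore
\begin{equation}\label{count}
\sum_{t:\,\sigma(t)\le r}e^{-\sigma^2(t)/8}\le e^{4^ny_n^2/2}\Lambda(y_n)\le e^{21a_n}\le e^{\psi(r)/2}.
\end{equation}
In particular the points with $\sigma(t)<1$ contribute a finite amount to $K_\psi$. For an integer $m\ge0$ let $T$ be a finite non-empty set of points with $\sigma(t)\ge1$ and $m\le\psi(\sigma(t))<m+1$. Applying \eqref{count} with $r=\max_{t\in T}\sigma(t)$ shows that $T$ contributes at most $e^{-m+(m+1)/2}$ to $K_\psi$. This bound does not depend on $T$ and is summable in $m$, so $K_\psi<\infty$.
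\QED

\pf{Corollary \ref{corP}}
For $\delta\in(0,1]$ let $X_\delta$ be the Brown--Resnick rf associated with $W(\delta t),t\in\Z^d$, and let $\Lambda^{(\delta)}$ be its function \eqref{LamBR}. Restricting the supremum to $\delta\Z^d$ and using \eqref{theta} and \eqref{newBR}, we get
\[
\cH_W\ge\delta^{-d}\theta_{X_\delta}\ge\exp\Bigl(-\int\ln\bigl(\delta^d\Lambda^{(\delta)}\bigr)\,d\omega\Bigr).
\]
The function $\sigma^2$ is continuous, homogeneous and positive away from the origin, so $\sigma^2(t)\ge c\|t\|^\alpha$ for some $c>0$. Hence the Riemann sums $\delta^d\Lambda^{(\delta)}(y)$ are bounded uniformly in $y$ and $\delta$, and as $\delta\downarrow0$
\[
\delta^d\Lambda^{(\delta)}(y)\to\int_{\R^d}e^{-(1/4+y^2)\sigma^2(t)/2}\,dt=(1/4+y^2)^{-d/\alpha}\int_{\R^d}e^{-\sigma^2(t)/2}\,dt .
\]
Moreover
\[
\int\ln(1/4+y^2)\,\omega(dy)=-\frac2\pi\int_0^{\pi/2}\ln(4\sin^2\phi)\,d\phi=0 .
\]
The reverse Fatou lemma now gives \eqref{pick}. Finally, \eqref{pick1} follows from $\int_\R e^{-|t|^\alpha}dt=2\Gamma(1+1/\alpha)$.
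\QED

\section{Appendix}
\begin{lem}\label{lemMaj}
Let $f:[0,\infty)\to[0,\infty)$ be non-decreasing with $f(x)=o(x)$ as $x\to\infty$. There are a constant $C$ and a non-decreasing function $G\ge0$ such that $f\le C+G$, $G(x)\le x$, $G(x)=o(x)$ as $x\to\infty$, and $G(\sum_js_j)\le\sum_jG(s_j)$ for every summable sequence $s_j\ge0$.
\end{lem}

\pf{Lemma \ref{lemMaj}}
Choose $1\le x_1<x_2<\dots$ tending to infinity such that $f(x)\le2^{-i}x$ for $x\ge x_i$. Put
\[
C=f(x_1),\qquad G(x)=\sum_{i\ge1}2^{-i}\min(x,x_{i+1}).
\]
On $[0,x_1]$ we have $f\le C$, and on $[x_i,x_{i+1}]$ we have $f(x)\le2^{-i}x\le G(x)$. Clearly $G(x)\le x$, and $G(x)/x\to0$ by dominated convergence. Each function $\min(\cdot,x_{i+1})$ is non-decreasing and countably subadditive, hence so is $G$.
\QED

\end{document}
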